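# Order-Preserving Submatrices with Ties: A 3-Approximation Algorithm for Weighted Deletion and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted MinOPSM problem asks to delete rows and columns of a matrix, at least total weight of deleted entries, so that the remaining rows are sorted by one common permutation of the columns. Hochbaum and Levin gave a 3-approximation algorithm when the rows must be strictly increasing. When nondecreasing rows are allowed, their method may have to try exponentially many permutations. We give a polynomial-time 3-approximation algorithm for the weighted problem with ties. Assuming the Unique Games Conjecture, we prove that every smaller constant factor is NP-hard, even for 0–1 weights. Under the same assumption the algorithm is also best possible for the maximization problem, up to an additive ε. If a fraction p of the weight can be retained, it retains at least max{0, 3p−2}, and for each fixed p < 1 it is NP-hard to guarantee ε more. For the unweighted problem with ties we obtain the factor 48/23 < 2.09, against a Unique Games lower bound of 2. For the weighted problem with strictly increasing rows we improve the factor 3 to 5/2.

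## 1. INTRODUCTION

In the view of Ben-Dor et al. [2003], a group of genes deserves attention when its members rank a set of experimental conditions in the same way. Measured expression levels are often rounded or discretized, and a gene then ranks the conditions with ties.

The input to the problem we study is a real $m\times n$ matrix $A=(a_{ij})$ with nonnegative integer weights $w_{ij}$ of total $W$. A submatrix $A[I,J]$, possibly empty, is *weakly order preserving* if $J$ can be ordered so that every row of $I$ is nondecreasing. It *retains* the entries in $I\times J$ and *deletes* all others. *Weighted MinOPSM with ties* asks for a weakly order-preserving submatrix that deletes the least weight. In the *unweighted* problem all weights are 1. In the *strict* problem the rows must be strictly increasing.

Ben-Dor et al. [2003] introduced order-preserving submatrices and proved that finding a large one is NP-hard. For 0–1 matrices, weakly order-preserving submatrices correspond to the chain graphs of Yannakakis [1981]. Hochbaum and Levin [2013] introduced MinOPSM and gave a 3-approximation algorithm for the strict problem, with or without weights. In the strict problem any retained row determines the permutation, so only $m$ permutations need to be examined. Hochbaum and Levin close their article by pointing out that ties destroy this property. The permutation must then be pieced together from many rows, and their approach no longer runs in polynomial time.

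The best factor for the problem with ties that we know from the literature is 4. The minimal obstructions consist of two rows and two columns, and the objective is submodular. The general covering algorithms of Iwata and Nagano [2009] and Koufogiannakis and Young [2013] therefore apply.

Our main result is that, assuming the Unique Games Conjecture (UGC) of Khot [2002], the approximation threshold of weighted MinOPSM with ties is exactly 3. The algorithm does not guess a permutation. It rests on a structural lemma: in a matrix that avoids two $3\times3$ patterns, every set of pairwise conflicting columns divides into two parts that two rows rank in opposite ways. Repeated division yields valid inequalities for the problem. These allow us to round the row variables of a linear program at $1/3$ and then to choose the columns by a longest path computation.

The lower bound is a statement about the maximization problem, which is the original object of interest. Assuming the UGC, it is NP-hard to tell whether almost $2/3$ of the weight can be retained or almost none of it. In contrast, if a fraction $p>2/3$ can be retained, our algorithm retains at least $3p-2$, and we show that this whole curve is tight. A proof of the UGC was announced in 2026, and it is quoted as a theorem by Elbassioni et al. [2026]. We keep it as an explicit hypothesis.

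Our formulation linearizes the objective as in Hochbaum [1998] and Hochbaum and Levin [2013]. The use of rounding inside the ellipsoid method follows Carr et al. [2000]. The reduction uses the framework of Khot and Regev [2008] and an analytic theorem of Dinur et al. [2009].

*Article Outline.* Section 2 presents the formulation and the 3-approximation algorithm. Section 3 proves the matching lower bound. Section 4 treats the unweighted problem and the strict problem, for which our upper and lower bounds do not meet. Section 5 concludes.

## 2. A FORMULATION OF MINOPSM WITH TIES AND A 3-APPROXIMATION ALGORITHM

### 2.1. Problem Formulation

For a set $I$ of rows, write $j\preceq_I k$ if $a_{ij}\le a_{ik}$ for all $i\in I$. Columns that are equal on $I$ are ordered by their indices, which makes $\preceq_I$ a partial order. We call its chains and antichains *$I$-chains* and *$I$-antichains*. The submatrix $A[I,J]$ is weakly order preserving exactly when $J$ is an $I$-chain.

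Columns $j,k$ are incomparable exactly when there are $i,i'\in I$ with $a_{ij}>a_{ik}$ and $a_{i'j}<a_{i'k}$. We call these two rows and two columns a *crossing*. Let the binary variables $r_i$ and $c_j$ indicate the deletion of row $i$ and of column $j$. Feasibility means that

$$r_i+r_{i'}+c_j+c_k\ge1\qquad\text{for every crossing.}\tag{1}$$

The cost is $\sum w_{ij}\max\{r_i,c_j\}$. The relaxation given by (1) has integrality gap 4. For the identity matrix with unit weights on the diagonal and zero weights elsewhere, the optimum is $n-1$, while setting all variables to $1/4$ costs $n/4$. We therefore add two families of inequalities.

A *triple* consists of rows $i_1,i_2,i_3$ and distinct columns $j_1,j_2,j_3$ with one of the following two properties:

- for each $s$, the entry of row $i_s$ in column $j_s$ is strictly larger than its entries in the other two columns;
- for each $s$, it is strictly smaller than these two entries.

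The *triple inequality* is

$$\sum_{s=1}^3(r_{i_s}+c_{j_s})\ge2.\tag{2}$$

A *split* of a column set $Q$ is a partition into nonempty sets $Q_1,Q_2$, together with rows $i,i'$ such that

$$a_{ij}>a_{ik}\quad\text{and}\quad a_{i'j}<a_{i'k}\qquad\text{for all }j\in Q_1,\ k\in Q_2.$$

A *split tree* of $Q$ is obtained by splitting $Q$ and then, recursively, both parts, until only singletons remain. It has $|Q|-1$ splits. If $i_s,i'_s$ are the rows of split $s$, the *tree inequality* is

$$\sum_{j\in Q}c_j+\sum_{s=1}^{|Q|-1}(r_{i_s}+r_{i'_s})\ge|Q|-1.\tag{3}$$

A row used by several splits is counted once for each. The case $|Q|=2$ is (1). Our relaxation is

$$
\text{(OPSM-Ties)}\qquad
\begin{array}{ll}
\min&\sum_{i,j}w_{ij}z_{ij}\\
\text{subject to}&\text{all inequalities (2) and (3)},\\
&z_{ij}\ge r_i,\quad z_{ij}\ge c_j\quad\forall i,j,\\
&0\le r_i,c_j,z_{ij}\le1\quad\forall i,j.
\end{array}
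$$

**LEMMA 2.1.** *The deletion indicators of every weakly order-preserving submatrix satisfy (2) and (3).*

PROOF. Any two of the pairs $(i_s,j_s)$ of a triple form a crossing. Hence at most one pair has both its row and its column retained, which gives (2).

For (3), let $S\subseteq Q$ be the set of retained columns of $Q$. If $S$ is empty the inequality is clear. Otherwise exactly $|S|-1$ splits of the tree have members of $S$ on both sides. Each of them contains a crossing on retained columns, so one of its two rows is deleted. The left side of (3) is thus at least $(|Q|-|S|)+(|S|-1)$. ∎

### 2.2. The Structure of Antichains

The next lemma says that triples are the only obstacle to splitting an antichain.

**LEMMA 2.2.** *Let $Q$ be an $I$-antichain with $|Q|\ge2$, and suppose that $A[I,Q]$ contains no triple. Then $Q$ has a split tree with all its rows in $I$, and one can be found in polynomial time.*

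PROOF. An *upper set* is a set $\{j\in Q:a_{ij}\ge\theta\}$ with $i\in I$ and $\theta$ real. Since $Q$ is an antichain, for any distinct $j,k\in Q$ some upper set contains $j$ and not $k$.

Call an ordered pair $(U,V)$ of upper sets *unnested* if $U\setminus V$ and $V\setminus U$ are both nonempty. Such pairs exist. Choose one with $|U\setminus V|$ maximum, and fix $k\in V\setminus U$. We show that $U$ and $V$ partition $Q$.

Suppose that some $l\in Q$ lies in neither set. Take an upper set $U'$ with $l\in U'$ and $k\notin U'$. If some $j\in U\setminus V$ were outside $U'$, then $U,V,U'$ would meet $\{j,k,l\}$ in $\{j\},\{k\},\{l\}$. The rows defining these sets would give a triple of the first kind. Hence

$$U'\setminus V\supseteq(U\setminus V)\cup\{l\}.$$

Since $k\in V\setminus U'$, the pair $(U',V)$ is unnested, contrary to maximality.

Suppose that some $l$ lies in both sets. Take an upper set $V'$ with $k\in V'$ and $l\notin V'$. If some $j\in U\setminus V$ were in $V'$, then $U,V,V'$ would meet $\{j,k,l\}$ in $\{j,l\},\{k,l\},\{j,k\}$. This would give a triple of the second kind. Hence

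$$U\setminus V'\supseteq(U\setminus V)\cup\{l\}.$$

Since $k\in V'\setminus U$, the pair $(U,V')$ is unnested, again contrary to maximality.

Thus $U$ and $V$, with their defining rows, form a split of $Q$. There are at most $mn+1$ upper sets, so it can be found by trying all pairs. Each part is again an antichain with no triple, and we continue recursively. ∎

### 2.3. The Rounding Procedure

We use the following standard weighted form of the theorem of Mirsky [1971].

**LEMMA 2.3.** *Let the elements $j$ of a finite partial order have nonnegative rational values $b_j$ and $f_j$. In polynomial time one can find either an antichain $Q$ with $\sum_{j\in Q}f_j>1$, or a chain $J$ with $\sum_{j\in J}b_j\ge\sum_jb_jf_j$.*

PROOF. By a longest path computation, find the largest $b$-weight $h_j$ of a chain ending at $j$. Let $H$ be the largest weight of any chain. The intervals $(h_j-b_j,h_j]$ lie in $(0,H]$, and the intervals of distinct comparable elements are disjoint. Hence $Q_\theta=\{j:h_j-b_j<\theta\le h_j\}$ is an antichain for every $\theta$. There are only linearly many distinct sets $Q_\theta$, and

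$$\int_0^H\sum_{j\in Q_\theta}f_j\,d\theta=\sum_jb_jf_j.$$

So either some $Q_\theta$ has $f$-weight above 1, or $H\ge\sum_jb_jf_j$. ∎

Given a fractional point $(r,c)$ and $0<u\le1$, define

$$I_u=\Big\{i:r_i\le\frac{1-u}2\Big\},\qquad\psi(u)=\min\Big\{u,\frac{1+3u}6\Big\}.$$

This section needs only $u=1/3$, for which $I_u=\{i:r_i\le1/3\}$ and $\psi(u)=1/3$. The other values are used in Section 4.

**LEMMA 2.4.** *Let $(r,c)\in[0,1]^{m+n}$, $u\in(0,1]$ and column weights $b_j\ge0$ be rational. In polynomial time one can find either an inequality (2) or (3) violated by $(r,c)$, or an $I_u$-chain $J$ with*

$$\sum_{j\notin J}b_j\le\frac1{\psi(u)}\sum_{j=1}^nb_jc_j.$$

PROOF. Write $\psi=\psi(u)$ and let $J_u=\{j:c_j<\psi\}$. If $A[I_u,J_u]$ contains a triple, the left side of its inequality is less than $3(1-u)/2+3\psi\le2$. We then return that inequality.

Otherwise apply Lemma 2.3 to the order $\preceq_{I_u}$ on $J_u$, with $f_j=1-c_j/\psi$. Suppose it returns a chain $J$. Since $1-c_j/\psi\le0$ outside $J_u$, we get $\sum_{j\in J}b_j\ge\sum_{j=1}^nb_j(1-c_j/\psi)$, as required.

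Suppose it returns an antichain $Q$. Then $|Q|\ge2$ and

$$\sum_{j\in Q}c_j<\psi\,(|Q|-1)\le u\,(|Q|-1).$$

Lemma 2.2 gives a split tree of $Q$ with rows in $I_u$. Each split contributes at most $1-u$ to the left side of (3). That side is therefore less than $|Q|-1$, and we return this tree inequality. ∎

### 2.4. The Algorithm and Its Approximation Factor

The relaxation has exponentially many constraints, and we do not solve it exactly. For an integer $B$, let $P_B$ be the set of its feasible points of cost at most $B$. We run the ellipsoid method for deciding whether $P_B$ is empty [Grötschel et al. 1988, Chapter 6]. All constraints have polynomial encoding length, so the method takes polynomial time when it is supplied with violated constraints.

At a query point $(r,c,z)$ we first check the cost bound, the bounds on the variables, and the constraints on $z$. If these hold, we apply Lemma 2.4 with

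$$u=1/3,\qquad I=I_{1/3},\qquad b_j=\sum_{i\in I}w_{ij}.$$

A violated inequality is passed to the ellipsoid method. If a chain $J$ is found, we stop and output $A[I,J]$. Every entry in a row outside $I$ has $z_{ij}\ge r_i>1/3$. The deleted weight is therefore

$$\sum_{i\notin I}\sum_jw_{ij}+\sum_{j\notin J}b_j\le3\sum_{i\notin I}\sum_jw_{ij}z_{ij}+3\sum_{i\in I}\sum_jw_{ij}c_j\le3B.$$

At a point of $P_B$ the procedure always finds a chain. So in polynomial time we either obtain a solution of cost at most $3B$, or learn that $P_B$ is empty. In the latter case $\mathrm{OPT}>B$ by Lemma 2.1.

**THEOREM 2.5.** *Weighted MinOPSM with ties has a deterministic polynomial-time 3-approximation algorithm. In particular, if some weakly order-preserving submatrix retains weight $pW$, the algorithm retains at least $(3p-2)W$.*

PROOF. Maintain integers $B_0<B_1$ such that $\mathrm{OPT}>B_0$ and a solution of cost at most $3B_1$ is known. Start with $B_0=-1$, $B_1=W$ and the empty submatrix. Running the procedure at the midpoint lets us replace one of the two. After $O(\log(W+2))$ rounds we have $B_1=B_0+1\le\mathrm{OPT}$. The second claim follows from $W-3(1-p)W=(3p-2)W$. ∎

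## 3. A MATCHING LOWER BOUND

In the instances built here, rows vote on the direction in which a block of columns is sorted, and a row abstains by having ties. A disagreement is resolved by deleting the rows of one side, the rows of the other side, or nearly the whole block. These three options account for the factor 3.

### 3.1. Two Known Results

A unique game consists of a vertex set $X$, a label set $[R]$, and constraints $(v,v',\pi)$, where $v,v'\in X$ and $\pi$ is a permutation of $[R]$. A pair of vertices may carry several constraints.

**THEOREM 3.1** [Khot and Regev 2008, Section 3]. *Assume the UGC. For every $\zeta>0$ and positive integer $t$ there is an $R$ for which it is NP-hard to distinguish the following cases.*

- *YES: There are a set $X_0\subseteq X$ with $|X_0|\ge(1-\zeta)|X|$ and labels $L(v)$ such that $\pi(L(v))=L(v')$ for every constraint inside $X_0$.*
- *NO: For every $X_0$ with $|X_0|\ge\zeta|X|$ and all lists $L(v)\subseteq[R]$ of size at most $t$, some constraint inside $X_0$ has $\pi(L(v))\cap L(v')=\emptyset$.*

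We may assume that there are no loops, that is, no constraints with $v=v'$. To see this, start with parameters $\zeta/2$ and $2t$. Make $\lceil2/\zeta\rceil$ copies of each vertex, and impose each constraint on all pairs of distinct copies of its ends. The YES case is preserved. A $\zeta$ fraction of the new vertices includes two copies each of at least a $\zeta/2$ fraction of the old ones. Merging the lists of these two copies shows that the NO case is preserved.

Let $\Omega$ be a finite set, and give $\Omega^R$ the uniform measure. For $f:\Omega^R\to\{0,1\}$, let $f=\sum_{S\subseteq[R]}f_S$ be the usual orthogonal (Efron–Stein) decomposition. The low-degree influence of coordinate $\ell$ is

$$\mathrm{Inf}^{\le d}_\ell(f)=\sum_{S\ni\ell,\ |S|\le d}\|f_S\|_2^2.$$

These influences sum to at most $d$. We need the following consequence of Theorem 3.1 of Dinur et al. [2009].

**THEOREM 3.2.** *Let $T$ be a symmetric, irreducible and aperiodic stochastic matrix on $\Omega$, and let $\delta>0$. There are $d$ and $\tau>0$, independent of $R$, with the following property. If $f,g:\Omega^R\to\{0,1\}$ have means at least $\delta$ and $\langle f,T^{\otimes R}g\rangle=0$, then some coordinate $\ell$ has both $\mathrm{Inf}^{\le d}_\ell(f)\ge\tau$ and $\mathrm{Inf}^{\le d}_\ell(g)\ge\tau$.*

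### 3.2. The Construction

Fix $0<\varepsilon<1/3$ and an integer $q\ge2/\varepsilon$. Let $\Omega$ be the disjoint union of sets $P,N,Z$ with $|P|=|N|=q$ and $|Z|=q+1$. Define a symmetric matrix $T^+$ on $\Omega$ by giving it the entries

$$\frac1{q+1}\text{ between }N\text{ and }Z,\qquad\frac1{q(q+1)}\text{ between }P\text{ and }Z,\qquad\frac{q-1}{q^2}\text{ on }P\times P,$$

and 0 elsewhere. Its rows sum to 1, and it is irreducible and aperiodic. Moreover, $T^+(a,b)>0$ and $b\in N$ imply $a\in Z$. Define $T^-$ by exchanging the roles of $P$ and $N$.

Choose $d,\tau$ so that Theorem 3.2 holds for both matrices with $\delta=\varepsilon/8$. Take a loopless unique game from Theorem 3.1 with $\zeta=\varepsilon/4$ and $t=\lceil d/\tau\rceil$.

A *node* is a pair $(v,x)\in X\times\Omega^R$. For each constraint $(v,v',\pi)$ and all $x,y\in\Omega^R$:

- node $(v,x)$ *votes $+$* on $(v',y)$ if $x_\ell\in Z$ for every $\ell$ with $y_{\pi(\ell)}\in N$;
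- node $(v,x)$ *votes $-$* on $(v',y)$ if $x_\ell\in Z$ for every $\ell$ with $y_{\pi(\ell)}\in P$.

A node may cast both votes on another node. No node votes on itself.

Number the nodes $1,2,\dots$. For each node $\nu$ the matrix has one row and one *block* of $q^2$ columns $(\nu,s_1,s_2)$, with $s_1,s_2\in[q]$. The entry of row $\mu$ in column $(\nu,s_1,s_2)$ is

$$
5q^2\nu+\begin{cases}
2qs_1&\text{if }\mu\text{ does not vote on }\nu,\\
2qs_1+s_2&\text{if }\mu\text{ votes only }+\text{ on }\nu,\\
2qs_1-s_2&\text{if }\mu\text{ votes only }-\text{ on }\nu,\\
-s_1&\text{if }\mu\text{ casts both votes on }\nu.
\end{cases}
$$

All entries are positive, and in every row each block lies entirely below the next. The entries of row $\nu$ in block $\nu$ have weight 1, and all other entries have weight 0. Thus $W$ is $q^2$ times the number of nodes. Since $q$ and $R$ are constants, the construction takes polynomial time.

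### 3.3. The Gap

**LEMMA 3.3.** *In the YES case some weakly order-preserving submatrix retains weight at least $(2/3-\varepsilon)W$.*

PROOF. Retain the row and the block of every node $(v,x)$ with $v\in X_0$ and $x_{L(v)}\notin Z$. The retained fraction of the weight is at least $(1-\varepsilon/4)\cdot2q/(3q+1)\ge2/3-\varepsilon$.

Suppose a retained node $(v,x)$ votes $+$ on a retained node $(v',y)$. Since $x_{L(v)}\notin Z$ and $\pi(L(v))=L(v')$, we have $y_{L(v')}\notin N$, and hence $y_{L(v')}\in P$. In the same way a vote $-$ forces $y_{L(v')}\in N$. So each retained block receives votes of at most one sign from retained rows.

Order the columns by block, then by increasing $s_1$, and then by increasing or decreasing $s_2$ according to that sign. All retained rows are nondecreasing in this order. ∎

**LEMMA 3.4.** *In the NO case every weakly order-preserving submatrix retains weight at most $\varepsilon W$.*

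PROOF. Suppose that some weakly order-preserving submatrix retains more. Call a node *good* if its row and more than $q$ columns of its block are retained. The other nodes contribute at most $W/q\le\varepsilon W/2$ in total. Hence at least an $\varepsilon/2$ fraction of the nodes are good.

Let $\nu$ be good. Two retained columns of its block have different values of $s_1$. A row casting both votes on $\nu$ would form a crossing with row $\nu$ on these columns, so no such row is retained. Also, two retained columns of the block have the same $s_1$ and different $s_2$. On these, a row voting only $+$ and a row voting only $-$ would form a crossing. So there is a sign that $\nu$ receives from no retained row.

Let $X_0$ be the set of vertices $v$ such that at least an $\varepsilon/4$ fraction of the nodes $(v,x)$ are good. Then $|X_0|\ge\varepsilon|X|/4$. For each $v\in X_0$ choose a sign $\sigma_v$ and a set $F_v\subseteq\Omega^R$ of measure at least $\varepsilon/8$, such that every $(v,x)$ with $x\in F_v$ is good and receives no vote $\sigma_v$ from a retained row. Let $f_v$ be the indicator of $F_v$, and put

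$$L(v)=\{\ell:\mathrm{Inf}^{\le d}_\ell(f_v)\ge\tau\}.$$

Then $|L(v)|\le t$.

Consider a constraint $(v,v',\pi)$ inside $X_0$, and let $T=T^{\sigma_{v'}}$. Suppose $x\in F_v$ and $y\in F_{v'}$ satisfy $\prod_\ell T(x_\ell,y_{\pi(\ell)})>0$. Then the retained row $(v,x)$ votes $\sigma_{v'}$ on $(v',y)$, which is excluded. Therefore $\langle f_v,T^{\otimes R}g\rangle=0$, where $g(y_{\pi(1)},\dots,y_{\pi(R)})=f_{v'}(y)$.

Theorem 3.2 now gives a label $\ell\in L(v)$ with $\pi(\ell)\in L(v')$. This holds for every constraint inside $X_0$, contradicting the NO case. ∎

**THEOREM 3.5.** *Assume the UGC, and fix $p\in[2/3,1)$ and a sufficiently small $\varepsilon>0$. For matrices with 0–1 weights it is NP-hard to distinguish the following cases:*

- *some weakly order-preserving submatrix retains weight at least $(p-\varepsilon)W$;*
- *every weakly order-preserving submatrix retains weight at most $(3p-2+\varepsilon)W$.*

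*Consequently, it is NP-hard to approximate weighted MinOPSM with ties within any constant factor below 3.*

PROOF. Lemmas 3.3 and 3.4 give the case $p=2/3$. There the minimum deleted weight is either at most $(1/3+\varepsilon)W$ or at least $(1-\varepsilon)W$, which proves the last claim.

For general $p$, let $\phi=3p-2$. Add one row of zeros and $\lceil\phi W/(1-\phi)\rceil$ columns of zeros. Give weight 1 to the entries where the new row meets the new columns, and weight 0 to the other new entries. The new row and columns belong to no crossing, so they can be added to any solution. They carry a fraction $\phi'\in[\phi,\phi+1/W]$ of the new total weight, and $1/W\le\varepsilon$.

In the YES case the best retained fraction is at least $\phi'+(1-\phi')(2/3-\varepsilon)\ge p-\varepsilon$. In the NO case it is at most $\phi'+\varepsilon\le3p-2+2\varepsilon$. It remains to halve $\varepsilon$. ∎

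For $p<2/3$, the instances of Lemmas 3.3 and 3.4 show that no positive constant fraction of the weight can be guaranteed. Hence the guarantee $\max\{0,3p-2\}$ of Theorem 2.5 is tight for every fixed $p<1$.

## 4. THE UNWEIGHTED PROBLEM AND THE STRICT PROBLEM

Table I compares the three versions considered in this article. We now prove its last two lines.

**Table I.** Approximation factors for minimizing the deleted weight. The lower bounds assume the UGC.

| Version | Earlier factor | Factor here | Lower bound |
|---|---|---|---|
| Weighted, with ties | 4 | 3 | $3-\varepsilon$ |
| Unweighted, with ties | 4 | $48/23$ | $2-\varepsilon$ |
| Weighted, strict | 3 | $5/2$ | $2-\varepsilon$ |

### 4.1. The Unweighted Problem with Ties

Suppose that an optimal solution deletes a fraction $\bar r$ of the rows and a fraction $\bar c$ of the columns. It then deletes a fraction $\bar r+\bar c-\bar r\bar c$ of the entries. We try all $(m+1)(n+1)$ possible pairs $(\bar r,\bar c)$.

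For each pair we run the ellipsoid method on the polytope in $[0,1]^{m+n}$ defined by (2), (3), $\sum_ir_i\le\bar rm$ and $\sum_jc_j\le\bar cn$. At a query point we check the bounds on the variables, the two budgets, and all inequalities (1). We then apply Lemma 2.4 with unit weights, for $u=1$ and for each positive value $u=1-2r_i$. If no violation is found, the point is accepted. For the correct pair the polytope is nonempty, so some point is accepted.

At an accepted point, the candidate solutions are the distinct sets $I_u$, each with a largest $I_u$-chain. A single full row is also a candidate. We output the best candidate found.

Consider the point accepted for the correct pair. Let $Y(u)=|I_u|/m$, and let $D(u)$ be the fraction of columns outside a largest $I_u$-chain. Let $\beta<1$ be the fraction of entries deleted by the output. Then

$$Y(u)(1-D(u))\le1-\beta,\qquad D(u)\le\frac{\bar c}{\psi(u)},\qquad\int_0^1D\le2\bar c,\qquad\int_0^1Y\ge1-2\bar r.\tag{4}$$

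The first inequality holds by the choice of the output. For the second, let $u'$ be the smallest tested value with $u'\ge u$. Then $I_u=I_{u'}$ and $\psi(u)\le\psi(u')$. For the third, (1) shows that $\{j:c_j<u/2\}$ is an $I_u$-chain; this is rounding by complementary thresholds, as in Aharoni et al. [1996]. The fourth holds because $i\in I_u$ exactly when $u\le1-2r_i$.

**LEMMA 4.1.** *The inequalities (4) imply $\bar r+\bar c-\bar r\bar c\ge\frac{23}{48}\beta$.*

PROOF. The claim is clear if $\bar c\ge\beta/2$. If $\bar c=0$, then $Y\le1-\beta$ and so $\bar r\ge\beta/2$. We may thus write $\bar c=\gamma\beta$ with $0<\gamma<1/2$. Put $v=1-\beta$ and $\lambda=2v/(1+v)$.

We first bound $Y$ pointwise. Let $\theta=\min\{D(u),\beta\}$. Then $Y\le v/(1-\theta)$, and so

$$Y-v-\lambda D\le\theta\Big(\frac v{1-\theta}-\lambda\Big).$$

The expression in parentheses is convex and increasing in $\theta$. It vanishes at $\beta/2$ and equals $\beta/(1+v)$ at $\beta$. Hence it is at most $\max\{0,2\theta-\beta\}/(1+v)$. Since $\theta\le\beta\min\{1,\gamma/\psi(u)\}$, we obtain

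$$Y(u)\le v+\lambda D(u)+\frac{\beta^2}{1+v}\,G\Big(\frac{\psi(u)}\gamma\Big),\tag{5}$$

where $G(x)=1$ on $[0,1]$, $G(x)=(2-x)/x^2$ on $[1,2]$, and $G(x)=0$ for $x\ge2$.

Next we integrate the last term. Let $E(x)=\int_x^\infty G$. Then $E(x)=2-\ln2-x$ on $[0,1]$, and $E(x)=2/x-1-\ln(2/x)$ on $[1,2]$. The function $\psi$ has slope 1 until it reaches $1/3$, and slope $1/2$ afterward. With $a=\max\{1/3,2\gamma\}$, we therefore have

$$\int_0^1G\Big(\frac{\psi(u)}\gamma\Big)du\le\gamma\Big(E(0)+E\Big(\frac1{3\gamma}\Big)\Big)\le\gamma(1+a).\tag{6}$$

The last step is checked in three ranges.

- For $\gamma\le1/6$ it reads $2-\ln2\le4/3$.
- For $1/6\le\gamma\le1/3$, the term $E(1/(3\gamma))=6\gamma-1-\ln(6\gamma)$ is convex in $\gamma$. It suffices to check the endpoints, and the right one gives $3-2\ln2\le5/3$.
- For $\gamma\ge1/3$ it reads $3-2\ln2\le2\gamma+1/(3\gamma)$. The left side is below $1.62$, and the right side is at least $2\sqrt{2/3}>1.63$.

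Now combine (4), (5) and (6), using $2\lambda=1+v-\beta^2/(1+v)$. This gives

$$2(1-\bar r)\le1+\int_0^1Y\le(1+v)(1+\bar c)+\beta^2\gamma\,\frac{a+v}{1+v}.$$

Multiplying by $1-\bar c=1-\gamma+v\gamma$ yields $2(1-\bar r)(1-\bar c)\le1+v+\beta\Delta$, where

$$\Delta=\beta\gamma\Big[\frac{a+v}{1+v}(1-\gamma+v\gamma)-\gamma(1+v)\Big]\le\frac{1-v}{1+v}\Big[\gamma\big(a(1-\gamma)-\gamma\big)+v\gamma(1-2\gamma)\Big].$$

The inequality uses $(a+v)/(1+v)\le1$ on the term $v\gamma$.

The first term in the last bracket is either $\gamma(1-4\gamma)/3$ or $\gamma^2(1-2\gamma)$, and both are at most $1/27$. Also $\gamma(1-2\gamma)\le1/8$. Therefore

$$\Delta\le\frac{1-v}{1+v}\Big(\frac1{27}+\frac v8\Big)\le\frac1{24}.$$

The final inequality is equivalent to $27v^2-10v+1\ge0$, which holds because the discriminant is negative. We conclude that $2(\bar r+\bar c-\bar r\bar c)\ge1-v-\beta/24=23\beta/24$. ∎

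**THEOREM 4.2.** *Unweighted MinOPSM with ties has a polynomial-time $48/23$-approximation algorithm. An $\alpha$-approximation algorithm for it gives an $\alpha$-approximation algorithm for vertex cover.*

PROOF. The first claim follows from Lemma 4.1.

For the second, take a graph with vertex set $V$ and edges numbered $1,\dots,n/2$. Create a row for each vertex and two columns for each edge $e$. All entries in these two columns are $3e$, except that one end of $e$ has $3e+1$ in the first column and the other end has $3e+1$ in the second. Add $n|V|$ rows of zeros.

The crossings correspond exactly to the edges. So a submatrix containing all columns is feasible exactly when its deleted vertex rows form a vertex cover, and each deleted row costs $n$. A solution that deletes a column costs more than $n|V|$, and can be replaced by the cover $V$. ∎

Approximating vertex cover within $2-\varepsilon$ is NP-hard under the UGC [Khot and Regev 2008]. A recent preprint removes this hypothesis [OpenAI 2026].

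### 4.2. The Weighted Strict Problem

As in Hochbaum and Levin [2013], we sort the columns by each of the $m$ rows in turn, breaking ties arbitrarily. It then suffices to approximate the problem for the identity permutation.

Say that row $i$ *inverts* the columns $j<k$ if $a_{ij}\ge a_{ik}$. For a row set $I$, let $j$ precede $k$ if $j<k$ and no row of $I$ inverts them. This is a partial order, and its chains are the feasible column sets.

We use the objective and the constraints on $z$ from (OPSM-Ties), with two families of covering constraints. The first is that of Hochbaum and Levin.

$$r_i+c_j+c_k\ge1\qquad\text{if }i\text{ inverts }\{j,k\},\tag{7}$$

$$r_i+r_{i'}+c_j+c_k+c_l\ge2\qquad\text{if }i\text{ inverts }\{j,k\}\text{ and }\{j,l\},\text{ and }i'\text{ inverts }\{k,l\}.\tag{8}$$

In (8) we allow $i=i'$. The inequality is valid because retaining two of the three columns forces $r_i+r_{i'}\ge1$, and retaining all three forces $r_i=r_{i'}=1$. This linear program has polynomial size.

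**PROPOSITION 4.3.** *The weighted strict problem has a polynomial-time $5/2$-approximation algorithm. Assuming the UGC, it is NP-hard to approximate within any constant factor below 2.*

PROOF. Solve the linear program, and let $I=\{i:r_i<2/5\}$ and $J_0=\{j:c_j<2/5\}$.

Suppose that three columns of $J_0$ form an antichain. A row of $I$ inverts the two outer columns, and it must also invert the middle column with one of them. Some row of $I$ inverts the remaining pair. This gives an inequality (8) whose five terms are all below $2/5$, which is impossible.

So antichains in $J_0$ have at most two elements. By (7), an antichain $\{j,k\}$ has $c_j+c_k>3/5$. Hence the values $f_j=1-\frac52c_j$ sum to at most 1 on every antichain of $J_0$. Lemma 2.3, with $b_j=\sum_{i\in I}w_{ij}$, gives a chain $J$ with $\sum_{j\notin J}b_j\le\frac52\sum_jb_jc_j$. Every entry in a row outside $I$ has $z_{ij}\ge2/5$. Thus $A[I,J]$ costs at most $5/2$ times the value of the linear program.

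For the lower bound, take a graph and create one row and one block of $q$ columns for each vertex. Each row is strictly increasing, except that it is constant within the block of each neighbor. It has weight 1 on its own block and weight 0 elsewhere.

Deleting the rows and blocks of a vertex cover $C$ gives a solution of cost $q|C|$. Conversely, in any solution the vertices that retain their row and at least two of their columns form an independent set. Every other vertex costs at least $q-1$. An $\alpha$-approximation therefore approximates vertex cover within $\alpha q/(q-1)$, and $q$ is an arbitrary constant. ∎

## 5. CONCLUSIONS

We have shown that weighted MinOPSM can be approximated within a factor of 3 when ties are allowed, with no enumeration of permutations. Assuming the UGC and P ≠ NP, this factor is best possible, and so is the resulting guarantee for the maximization problem, up to an additive $\varepsilon$. Under the same assumptions ties make the weighted problem harder to approximate, since the strict version admits the factor $5/2$.

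Two thresholds remain undetermined. Under the UGC, the one for the unweighted problem with ties lies between 2 and $48/23$, and the one for the weighted strict problem lies between 2 and $5/2$. Our algorithms for the problem with ties also use the ellipsoid method, and are much slower than the $O(m^2n)$ algorithm of Hochbaum and Levin for the strict problem. A primal-dual algorithm based on the triple and tree inequalities would be of practical interest.
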